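# When does controlling the future remove confounding in discretely observed continuous-time processes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controlling-the-future method adds future potential outcomes to the propensity score used in g-estimation. For continuous-time treatments with confounders recorded at visits, it has been recommended in two situations: when covariates anticipate the outcome, and when the outcome itself has memory. We ask when the method is exactly valid under all sequentially randomized treatment policies, and we answer for Gaussian processes with any finite number of covariates. If controlling a fixed number of future outcomes is valid at every visit schedule, then so is ordinary g-estimation. For a stationary process with vanishing correlations, at every visit spacing outside a countable set, the adjustment removes an existing bias only if the untreated outcomes at the visits already form a Markov chain. We give the exact condition. The exceptional set can be infinite. Both results fail when two variables are controlled: we construct a non-Markov bivariate process for which controlling one future visit is exact at every schedule.

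## 1. Introduction and motivation

This paper concerns the controlling-the-future method for a treatment that changes in continuous time and whose confounders are recorded only at visits. The method rests on a conditional independence assumption about the recorded data. We determine which Gaussian processes deliver that assumption. We begin by recalling the method and the reasons given for using it.

### 1.1. Review of the controlling-the-future method

G-estimation [Robins (1994); see Vansteelandt and Joffe (2014) for a review] uses the independence of current treatment and future untreated outcomes, given the recorded history. Zhang, Joffe and Small (2011), hereafter ZJS, observed that this independence can fail at the visits even when treatment satisfies continuous-time sequential randomization (CTSR) in the sense of Lok (2008). They called its validity at all finite sets of times *finite-time sequential randomization* (FTSR), and derived it from CTSR and a Markov assumption.

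For the remaining cases, ZJS adopted a proposal of Joffe and Robins (2009); see also Joffe and Wang (2006). The next untreated outcome, or the next $r$ of them, is added to the propensity score. Only the outcomes after these are then required to be independent of treatment.

### 1.2. Examples in which the method has been recommended

**Example 1** (A leading indicator). The untreated outcome is Markov, but a covariate carries advance information about it. Model M4 of ZJS is of this kind.

**Example 2** (Memory in the outcome). The untreated outcome is not Markov, as with a child's growth curve. Models M2 and M3 of ZJS are of this kind.

Using directed acyclic graphs, ZJS argued that the method is exact in Example 1 and may be approximately correct in Example 2. Their simulations show almost no bias in either. This leaves open whether controlling sufficiently many future outcomes can be exact in Example 2.

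### 1.3. A model data generating process

We use the following version of their model.

- **(a1)** The natural process $X_t=(Y_t,L_t)$, $t\ge0$, is càdlàg. Here $Y_t$ is the scalar untreated potential outcome, written $Y_t^0$ by ZJS, and $L_t$ is a finite, possibly empty, vector of other covariates. Treatment does not change $X$.
- **(a2)** The treatment $A_t$ is binary. The observed outcome is $Y_t+\Psi\operatorname{cum}A_t$, where $\operatorname{cum}A_t=\int_0^tA_s\,ds$.
- **(a3)** Treatment follows a *policy*. This means that $A_0$ is independent of $X$ and that, given $X$, the switches of $A$ have a bounded intensity whose value at $t$ depends only on $X$ and $A$ before $t$.
- **(a4)** Data are recorded on a *schedule* $0\le t_0<t_1<\cdots$. Treatment may begin before the first visit.

Every policy satisfies CTSR. The observed outcome is a time-dependent confounder affected by earlier treatment. Given $\operatorname{cum}A_t$, conditioning on it is the same as conditioning on $Y_t$.

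### 1.4. Difficulties and earlier work

A future outcome reflects the unrecorded past, but it also contains new noise. Whether it screens off the past depends on a cancellation that a graph does not display. Covariates add to the difficulty, because they are controlled only up to the present and may lead or lag the outcome arbitrarily.

Sun and Crawford (2023) studied discretization bias of the g-formula in linear Markov systems. Distortions caused by sampling are familiar in time series [Sims (1971)]. For rational spectra, much is known about the sampled process and the associated embedding problem [Chan and Tong (1987), Chambers and Thornton (2012)]. Higher-order Markov properties of Gaussian processes have been studied in terms of derivatives or finite-dimensional predictors [Doob (1944), Hida (1960), Brown et al. (2014)]. We know of no earlier characterization of the processes for which controlling the future is valid. Our results do not assume a rational spectrum or a finite-dimensional state.

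Section 2 treats validity at all schedules, and Section 3 treats a single visit spacing. Section 4 examines particular models and shows the limits of both theorems. Section 5 concludes. The longer proofs are in the appendices.

## 2. Controlling the future at every schedule

### 2.1. Validity and a covariance criterion

The treatment record and the full record at visit $k$ are

$$
\mathcal T_k=(A_{t_0},\ldots,A_{t_{k-1}},\operatorname{cum}A_{t_0},\ldots,\operatorname{cum}A_{t_k}),\qquad R_k=(X_{t_0},\ldots,X_{t_k},\mathcal T_k).
$$

**Definition 1.** *Controlling $r$ outcomes is valid* at visit $k$ if, under every policy,

$$
A_{t_k}\perp\!\!\!\perp (Y_{t_m})_{m>k+r}\mid R_k,Y_{t_{k+1}},\ldots,Y_{t_{k+r}}. \tag{1}
$$

*Skipping $r$ outcomes is valid* at visit $k$ if, under every policy,

$$
A_{t_k}\perp\!\!\!\perp (Y_{t_m})_{m>k+r}\mid R_k. \tag{2}
$$

For $r=0$, (1) is the assumption behind the modified g-estimation of ZJS. For $r=1$, it is their controlling-the-future assumption. Condition (2) justifies ordinary g-estimation on the same outcomes as (1), without any adjustment for the future.

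**Proposition 2.** *Let $X$ be Gaussian. Fix a visit $t=t_k$ and a set $M$ of later visit times. Let $\mathcal G$ be generated by $X_{t_0},\ldots,X_{t_k}$ and any finite collection of coordinates of $X$ at later visits. Put $p=P(A_t=1\mid\mathcal T_k,\mathcal G)$. The following are equivalent.*

1. *Under every policy, $A_t\perp\!\!\!\perp(Y_v)_{v\in M}\mid\mathcal T_k,\mathcal G$.*
2. *Under every policy, $E[(A_t-p)Y_v]=0$ for all $v\in M$.*
3. *$\operatorname{Cov}(X_s,Y_v\mid\mathcal G)=0$ for all $s\le t$ and $v\in M$.*

*If statement 3 fails, statement 2 fails for policies whose intensities are uniformly as close to $1$ as desired.*

*Proof.* See Appendix A. ∎

Thus invalidity means that the simplest estimating function is biased at the true $\Psi$, even with the true propensity score and a nearly randomized treatment.

### 2.2. Reduction to finite-time sequential randomization

FTSR requires (1), with $r=0$, at every schedule. Allowing $r\ge1$ appears to be a substantial relaxation. For a smooth outcome, for instance, nearby future values reveal derivatives that the current visit does not record. Nevertheless, nothing is gained.

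**Theorem 3.** *Let $X$ be Gaussian with continuous covariance. Suppose that $(X_t,Y_{u_1},\ldots,Y_{u_n})$ has nonsingular covariance whenever $t<u_1<\cdots<u_n$. Fix $r\ge1$. Controlling $r$ outcomes is valid at every visit of every finite schedule if and only if*

$$
(Y_v)_{v>t}\perp\!\!\!\perp(X_s)_{s\le t}\mid X_t\qquad\text{for every }t. \tag{3}
$$

*In that case FTSR holds under every policy, and ordinary g-estimation is valid at every schedule.*

*Proof.* See Appendix B. ∎

No stationarity or differentiability is assumed, so the theorem covers growth models with random intercepts and slopes, subject to nonsingularity. Without covariates, it has a purely probabilistic form. A scalar Gaussian process with continuous covariance and nonsingular finite-dimensional laws is Markov if, for some fixed $p$, all its sampled sequences are Markov of order $p$.

## 3. Controlling the future at a single spacing

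Theorem 3 allows visits to be arbitrarily close, which rules out Example 1. We now fix the spacing.

Let $X$ be stationary, extended to all of $\mathbb R$, and consider the schedules $\tau,\tau+\Delta,\tau+2\Delta,\ldots$. We call a procedure *valid at $(\Delta,k)$* if it is valid at visit $k$ for every starting time $\tau\ge0$.

**Theorem 4.** *Let $X$ be stationary and Gaussian with continuous covariance. Suppose that $\operatorname{Var}Y_0>0$ and $\operatorname{Cov}(X_t,X_0)\to0$ as $t\to\infty$. There is a countable set $D\subset(0,\infty)$, depending only on the law of $X$, with the following property.*

*Let $\Delta\notin D$, $k\ge0$ and $r\ge1$, and suppose that skipping $r$ outcomes is not valid at $(\Delta,k)$. Then controlling $r$ outcomes is valid at $(\Delta,k)$ if and only if, for some $\phi\in(0,1)$:*

- *(a) $\operatorname{Corr}(Y_0,Y_{n\Delta})=\phi^n$ for all $n\ge0$;*
- *(b) $Y_{m\Delta}-\phi Y_{(m-1)\Delta}$ is independent of $(X_s)_{s\le0}$ for all $m>r$.*

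*When these hold, it suffices to control only the $r$th future outcome.*

*Proof.* See Appendix C. ∎

Several comments are in order.

- Condition (a) says that the untreated outcomes at the visits form a Markov chain. Outside $D$, a bias in the presence of memory in this sequence is never removed exactly. This holds however many covariates, past visits and future outcomes are used.
- Condition (b) says that all information available to the treating physician bears on later outcomes only through $Y_{r\Delta}$. Together, (a) and (b) describe the leading-indicator situation. It is therefore the only situation in which the method succeeds at a generic spacing.
- The hypothesis on skipping sets aside cases with no bias to remove. One such case is a non-Markov outcome whose full Markov state is recorded in $X$.
- Conditions (a) and (b) do not involve $k$. A longer recorded history can make the adjustment unnecessary, but outside $D$ it cannot make a necessary adjustment exact.

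## 4. Exact results for particular models

### 4.1. The Gaussian models M3 and M4

In model M4 of ZJS, $Y$ is an Ornstein–Uhlenbeck process. After subtracting a multiple of the observed outcome, the covariate is $0.8Y_{t+1/2}$ plus an independent process. Conditions (a) and (b) hold whenever $r\Delta\ge1/2$, and they imply validity at every such spacing (Appendix C.3).

In model M3 there are no other covariates, and $Y_t$ is a constant plus $0.8e_{t-1}+0.2e_t$. Here $e$ is an Ornstein–Uhlenbeck process with rate $0.2$. By Proposition 2, validity of controlling $r$ outcomes at $(1,k)$ would make the sampled sequence an autoregression of order at most $k+r+1$. Its spectral density is proportional to

$$
|0.2+0.8e^{i\lambda}|^2\big/|1-e^{-0.2}e^{i\lambda}|^2,
$$

whose reciprocal is not a trigonometric polynomial. Hence no $k$ and $r$ give exact validity in M3.

### 4.2. Exceptional spacings

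**Proposition 5.** *Let $X=Y$ be the stationary Gaussian solution of $Y''+2Y'+2Y=$ white noise. At each of the infinitely many positive solutions of $\tan\Delta=\tanh\Delta$, controlling one outcome is valid, skipping it is not, and condition (a) fails. Thus $D$ cannot always be taken finite.*

*Proof.* Take mean zero and variance one. The covariance is $f(|t|)$, where $f(t)=e^{-t}(\cos t+\sin t)$. For $t\ge0$,

$$
E[Y_t\mid Y_s,\ s\le0]=f(t)Y_0+e^{-t}\sin(t)\,Y_0'.
$$

Put $a_1=2e^{-\Delta}\cos\Delta$ and $a_2=-e^{-2\Delta}$. Then

$$
\eta_m=Y_{m\Delta}-a_1Y_{(m-1)\Delta}-a_2Y_{(m-2)\Delta} \tag{4}
$$

is independent of the path up to time $(m-2)\Delta$. Since $f(\Delta)=a_1f(0)+a_2f(-\Delta)$,

$$
\operatorname{Cov}(\eta_m,Y_{(m-1)\Delta})=-a_2\{f(\Delta)-f(-\Delta)\}=-2a_2(\cosh\Delta\sin\Delta-\sinh\Delta\cos\Delta).
$$

This vanishes at the stated spacings. Then $\eta_2,\eta_3,\ldots$ are independent of $Y_\Delta$ and the path up to time $0$, so controlling one outcome is valid by Proposition 2.

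At these spacings $\sin2\Delta\ne0$, so the predictor of $Y_{2\Delta}$ involves $Y_0'$. The spectral density is positive everywhere, so $Y_0'$ is not a finite linear combination of values of $Y$. Hence skipping is invalid. Finally, $f(2\Delta)-f(\Delta)^2=-2e^{-2\Delta}\sin^2\Delta\ne0$. ∎

### 4.3. Controlling two variables

One could also control the future of a second untreated outcome, or of a covariate that treatment does not affect. The answer then changes.

Let $W,W'$ be standard Brownian motions with constant correlation $c\in(-1,1)$, and let $I_s=\int_0^sW_x\,dx$. Using the transformation of Lamperti (1962), define

$$
Y_t=e^{-3t/2}I_{e^t},\qquad L_t=e^{-t/2}W'_{e^t}.
$$

**Theorem 6.** *This process satisfies the assumptions on $X$ in Theorems 3 and 4. Skipping any number of outcomes is invalid at every visit $t>0$ that is followed by a tested outcome. Controlling both coordinates of $X$ at the next visit is valid at every schedule if and only if*

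$$
c^2=2/3.
$$

*For this value, $X$ sampled at any three or more increasing times is a Markov chain of order two and not of order one.*

*Proof.* See Appendix D. ∎

Theorems 3 and 4 therefore depend on the controlled outcome being one-dimensional. In this family, a more strongly correlated second variable destroys exactness, just as a more weakly correlated one does.

### 4.4. A non-Gaussian process

Gaussianity cannot simply be omitted from Theorem 3. Let $Y_t=Y_0+\sigma\Gamma_t$, with a standard normal $Y_0$, a fair sign $\sigma$ and a gamma process $\Gamma$, all independent. Any two values of $Y$ reveal $\sigma$, so controlling one outcome is valid at every schedule. A single value does not reveal $\sigma$, whereas the past does, so (3) fails.

## 5. Conclusion

The two motivations for controlling the future have different standing. In the Gaussian setting, advance information about a Markov outcome can be removed exactly over a whole range of spacings. For the stationary processes of Theorem 4, a bias accompanied by memory in the visit outcomes can be removed exactly only at countably many spacings. Requiring validity at every schedule leads back to FTSR, with or without stationarity.

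Proposition 5 also suggests a remedy. The difference (4) is independent of the earlier path at *every* spacing, so treatment at time $0$ is a valid instrument for $\eta_2$. Conditioning usually fails because it selects least squares coefficients in place of $a_1,a_2$. Instrumenting such differences is a standard device [Hansen and Singleton (1996)], related to proximal causal inference [Tchetgen Tchetgen et al. (2020)].

Our results have limitations. They concern exact validity under all policies, so the bias under a particular policy may be small or zero, consistent with the simulations of ZJS. Theorem 4 allows arbitrarily long follow-up and excludes an unrecorded random intercept. We have not treated general effects of treatment on the other covariates.

## Appendix A: Proof of Proposition 2

Let $\mathcal F=\sigma(X_s:s\le t)$. Under statement 3, Gaussianity gives $(Y_v)_{v\in M}\perp\!\!\!\perp\mathcal F\mid\mathcal G$. Under any policy, the conditional law of $A_{[0,t]}$ given $X$ is $\mathcal F$-measurable. Hence

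$$
(Y_v)_{v\in M}\perp\!\!\!\perp(\mathcal F,A_{[0,t]})\mid\mathcal G. \tag{5}
$$

Since $\mathcal T_k$ is a function of $A_{[0,t]}$, statement 1 follows. Statement 1 clearly implies statement 2.

Suppose statement 3 fails. Then $\operatorname{Cov}(u,Y_v\mid\mathcal G)\ne0$ for some $v\in M$ and some centered coordinate $u$ of $X_s$, necessarily with $s<t$. Choose $s'\in(s,t)$ later than all visits before $t$. Let $Q$ be the law of a treatment path that starts at $0$ and switches at rate $1$. Define

$$
\zeta=A_t-E_Q[A_t\mid A_{[0,s']},\operatorname{cum}A_t].
$$

Then $|\zeta|\le1$. Also $E_Q\zeta^2>0$. Indeed, paths with one switch in $(s',t]$ and paths with two end in different states, yet both give the accumulated treatment over that interval a positive density on $(0,t-s')$.

Put $\sigma=\operatorname{sign}(u)$ and fix $\epsilon\in(0,1)$. Given $X$, let the law of $A$ have density $1+\epsilon\sigma\zeta$ with respect to $Q$. Its density process

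$$
1+\epsilon\sigma E_Q[\zeta\mid A_{[0,x]}]
$$

equals $1$ for $x\le s'$ and lies in $[1-\epsilon,1+\epsilon]$. By the change of measure formula for counting processes [Andersen et al. (1993), Chapter II], the new intensity is the ratio of this process after a possible jump to its value before the jump. The intensity thus equals $1$ up to $s'$, depends on $X$ only through $\sigma$, and lies between $(1-\epsilon)/(1+\epsilon)$ and its reciprocal. We have constructed a policy.

The record $\mathcal T_k$ is a function of $(A_{[0,s']},\operatorname{cum}A_t)$. Therefore $E_Q[\zeta\mid\mathcal T_k]=0$ and $E_Q[A_t\zeta\mid\mathcal T_k]=E_Q[\zeta^2\mid\mathcal T_k]$. It follows that $\mathcal T_k$ is independent of $X$, has its $Q$-law, and satisfies

$$
P(A_t=1\mid X,\mathcal T_k)=E_Q[A_t\mid\mathcal T_k]+\epsilon\sigma E_Q[\zeta^2\mid\mathcal T_k].
$$

The propensity score $p$ is the same expression with $E[\sigma\mid\mathcal G]$ in place of $\sigma$. Consequently

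$$
\begin{aligned}
E[(A_t-p)Y_v]&=\epsilon\,E_Q\zeta^2\;E\big[\sigma\{Y_v-E(Y_v\mid\mathcal G)\}\big]\\
&=\epsilon\,E_Q\zeta^2\,\sqrt{2/\pi}\;\frac{\operatorname{Cov}(u,Y_v\mid\mathcal G)}{\sqrt{\operatorname{Var}u}}\ne0.
\end{aligned}
$$

So statement 2 fails, for arbitrarily small $\epsilon$. ∎

## Appendix B: Proof of Theorem 3

Condition (3) gives, as in (5), $(Y_v)_{v>t}\perp\!\!\!\perp(X_{[0,t]},A_{[0,t]})\mid X_t$. This implies FTSR and (1) for every $r\ge0$. We prove the converse.

Center $X$ and work in $L^2$, writing $\Pi(\cdot\mid V)$ for projection onto $V$. Let $S_t$ be the span of the coordinates of $X_t$, and let $H_t$ be the closed span of the $S_s$, $s\le t$. For a set of times $J$, let $Y_J$ be the closed span of the $Y_u$, $u\in J$. Define

$$
G_t=\bigcap_{\epsilon>0}Y_{(t,t+\epsilon)}.
$$

By continuity, $Y_t\in G_t$. Call $t$ *good* if (3) holds at $t$. Equivalently, $\Pi(h\mid S_t+Y_{(t,\infty)})\in S_t$ for all $h\in H_t$.

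Apply Proposition 2 at the first visit of a schedule. For $h\in H_t$ and $J\subset(t,\infty)$ with $r$ points,

$$
h-\Pi(h\mid S_t+Y_J)\perp Y_v\qquad\text{for all }v>\max J. \tag{6}
$$

Adding later points to $J$ therefore leaves the projection unchanged. In particular, (6) holds for every finite $J$ with at least $r$ points.

**Step 1.** *For $h\in H_t$, we have $\Pi(h\mid S_t+Y_{(t,\infty)})\in S_t+G_t$. Hence $t$ is good if $G_t\subset S_t$.*

Fix $\epsilon>0$. Let finite sets $J_n$, each with at least $r$ points in $(t,t+\epsilon)$, increase to a dense subset of $(t,\infty)$. By (6), each $\Pi(h\mid S_t+Y_{J_n})$ lies in the closed space $S_t+Y_{(t,t+\epsilon)}$. So does their limit $x=\Pi(h\mid S_t+Y_{(t,\infty)})$.

The sets $\{s\in S_t:x-s\in Y_{(t,t+\epsilon)}\}$ are nonempty affine subspaces of a finite-dimensional space, and they decrease as $\epsilon\downarrow0$. They have a common point, which proves the claim.

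**Step 2.** *If $s<t$, then $G_t\cap H_s\subset S_t$.*

Let $x\in G_t\cap H_s$ and $s\le t'<t$. Take $J\subset(t',t)$ with $r$ points. By (6), the residual $x-\Pi(x\mid S_{t'}+Y_J)$ is orthogonal to $G_t$, and hence to $x$. It is therefore zero, so $x\in S_{t'}+Y_J$. Two disjoint choices of $J$, together with nonsingularity, give $x\in S_{t'}$. Projection onto $S_{t'}$ is continuous in $t'$, so letting $t'\uparrow t$ gives $x\in S_t$.

**Step 3.** *If $a$ is not good, then for some $\epsilon>0$ the interval $(a,a+\epsilon)$ contains no good time. It also contains an interval on which $Y$ is conditionally Markov.*

We have $\operatorname{Cov}(X_s,Y_v\mid X_a)\ne0$ for some $s<a<v$. This covariance is continuous in $a$, which gives $\epsilon$.

Choose $h\in H_a$ whose projection in Step 1 is not in $S_a$. That projection lies in $S_a+Y_{(a,a+\epsilon)}$. Hence $\operatorname{Cov}(h,Y_v\mid X_a)\ne0$ for some $v\in(a,a+\epsilon)$.

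Let $j\ge0$ be the largest integer for which there are $a<u_1<\cdots<u_j<v<a+\epsilon$ with

$$
\operatorname{Cov}(h,Y_v\mid X_a,Y_{u_1},\ldots,Y_{u_j})\ne0.
$$

It exists, and $j<r$ by (6). Fix such points, and set $u_0=a$ and $C=S_a+Y_{\{u_1,\ldots,u_j\}}$. Thus $C\subset H_{u_j}$. For $u\in(u_j,v]$, put

$$
\tilde Y_u=Y_u-\Pi(Y_u\mid C),\qquad g(u)=\langle h,\tilde Y_u\rangle.
$$

Nonsingularity gives $\tilde Y_u\ne0$. By maximality of $j$, for $u_j<u<u'\le v$,

$$
g(u')=g(u)\,\langle\tilde Y_u,\tilde Y_{u'}\rangle\big/\|\tilde Y_u\|^2.
$$

Since $g(v)\ne0$, the function $g$ has no zero on $(u_j,v]$. The process $M_u=\tilde Y_u/g(u)$ is mean-square continuous and satisfies $\langle M_u,M_{u'}\rangle=\|M_u\|^2$ for $u\le u'$. Thus $M_{u'}-M_u\perp M_w$ whenever $w\le u\le u'$.

**Step 4.** *Every time is good.*

Otherwise, use Step 3 and take $t\in(u_j,v)$. Let $x\in G_t$ and $\tilde x=x-\Pi(x\mid C)$. For every small $\delta>0$, the vector $\tilde x$ lies in the closed span of the $M_u$, $t<u<t+\delta$. It is therefore orthogonal to $M_{u'}-M_u$ whenever $t<u<u'\le v$. By continuity, it is also orthogonal to $M_{u'}-M_t$. These increments are orthogonal to $M_t$, and together with $M_t$ they span a space containing $\tilde x$. Hence $\tilde x$ is a multiple of $M_t$.

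It follows that $x=cY_t+x'$ with $x'\in C$. Since $Y_t\in G_t$, we have $x'\in G_t\cap H_{u_j}$. Step 2 gives $x'\in S_t$, so $G_t\subset S_t$. By Step 1, $t$ is good, contradicting Step 3. ∎

## Appendix C: Proof of Theorem 4

Center $X$ and place the current visit at time $0$. Let $\mathcal H$ be the closed span of all coordinates of $X$, with unitary shifts $U_tX_s=X_{s+t}$. Define $S_t$ and $H_t$ as before, now using the whole past. Put $H=H_0$, let $P$ be the projection onto $H$, and set

$$
S=S_0+S_{-\Delta}+\cdots+S_{-k\Delta}.
$$

The operators $T_t=PU_t|_H$, $t\ge0$, form a strongly continuous semigroup, because $U_t$ preserves $H^\perp$. The assumption on the covariances implies that $U_t\to0$ weakly. Write

$$
y(t)=PY_t=T_tY_0\quad(t\ge0),\qquad \rho(t)=\langle Y_t,Y_0\rangle\quad(t\in\mathbb R).
$$

Proposition 2 gives two criteria.

- Skipping $r$ outcomes is valid exactly when $y(m\Delta)\in S$ for all $m>r$.
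- Controlling $r$ outcomes is valid exactly when, for each $m>r$, there are $s_m\in S$ and real $b_{mj}$ such that

$$
Y_{m\Delta}-\sum_{j=1}^rb_{mj}Y_{j\Delta}-s_m\ \perp\ H+\operatorname{span}(Y_\Delta,\ldots,Y_{r\Delta}). \tag{7}
$$

### C.1. The form of the predictor

The first lemma uses the classical argument with two incommensurable steps [Montel (1937)].

**Lemma 7.** *Suppose controlling is valid, for some choices of $k$ and $r$, at two spacings with irrational ratio. Then there are a finite-dimensional space $Z\subset H$, an operator $B$ on $Z$ whose eigenvalues have negative real parts, and $\ell\ge0$, such that*

$$
y(t)=\xi(t)+\nu(t),\qquad t\ge0.
$$

*Here $\xi(t)=e^{tB}\xi(0)$ is defined for all real $t$, and its values span $Z$. Also, $\nu(t)=T_t\nu(0)$ vanishes exactly for $t\ge\ell$.*

*Proof.* Call the spacings $\Delta_1,\Delta_2$. Applying $P$ to (7) shows that the vectors $T_{\Delta_i}^mY_0$, $m\ge0$, lie in a finite-dimensional space. Hence $T_{\Delta_i}^{n_i}p_i(T_{\Delta_i})Y_0=0$ for some $n_i\ge0$ and some polynomial $p_i$ with $p_i(0)\ne0$.

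Set $t_*=\max_in_i\Delta_i$ and $v=y(t_*)$. The space

$$
Z=\operatorname{span}\{T_{i\Delta_1+j\Delta_2}v:i,j\ge0\}
$$

is finite-dimensional, and both $T_{\Delta_1}$ and $T_{\Delta_2}$ are invertible on it. If $t=i\Delta_1-j\Delta_2\ge0$ with $i,j\ge0$, then

$$
T_tZ=T_tT_{j\Delta_2}Z=T_{i\Delta_1}Z=Z.
$$

Such $t$ are dense in $[0,\infty)$, so $Z$ is invariant under the whole semigroup. Thus $T_t|_Z=e^{tB}$, and weak convergence to zero places the eigenvalues of $B$ in the open left half-plane.

Define $\xi(t)=e^{(t-t_*)B}v$ and $\nu=y-\xi$. Then $\nu(t)=T_t\nu(0)$ and $\nu(t_*)=0$. Take $\ell$ to be the first zero of $\nu$. ∎

### C.2. Generic spacings

Let $\mathcal R$ be the ring of finite formal sums $a=\sum_ia_iz^{t_i}$ with real coefficients and real exponents. It is an integral domain. For $a\ne0$, let $\deg a$ be its largest exponent. The space $\mathcal H$ is an $\mathcal R$-module under $z^t=U_{-t}$. An element of a module is *torsion* if some nonzero $a\in\mathcal R$ annihilates it.

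**Lemma 8.** *Let $V$ be a finite-dimensional real subspace of an $\mathcal R$-module. For all but countably many $\Delta>0$, every finite relation $\sum_{l\ge0}z^{l\Delta}v_l=0$ with $v_l\in V$ forces each $v_l$ to be torsion.*

*Proof.* Extend scalars to the fraction field of $\mathcal R$. This kills exactly the torsion elements. Choose a basis for the span of the image of $V$, and clear denominators in the coordinates. We obtain a real-linear map $\iota:V\to\mathcal R^d$ that preserves $\mathcal R$-linear relations and vanishes only on torsion elements.

The exponents occurring in $\iota(V)$ form a finite set $F$. For all but countably many $\Delta$, the sets $F+l\Delta$ are pairwise disjoint. The relation $\sum z^{l\Delta}\iota(v_l)=0$ then forces each $\iota(v_l)$ to vanish. ∎

In the setting of Lemma 7, define

$$
Z_0=Z\cap S_0,\qquad \bar\rho(t)=\langle\xi(t),Y_0\rangle,\qquad q=\#\{j\ge1:j\Delta<\ell\}.
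$$

**Lemma 9.** *For all but countably many $\Delta$, the following hold for every $k$.*

- *(G1) $S\cap Z=Z_0$.*
- *(G2) If $\sum_{j=1}^qc_j\nu(j\Delta)\in S+Z$, then every $c_j$ is zero.*
- *(G3) For every $m_0$, the vectors $\xi(m\Delta)$, $m\ge m_0$, span $Z$.*
- *(G4) Either $\bar\rho\equiv0$ or $\bar\rho(\Delta)\ne\bar\rho(-\Delta)$.*
- *(G5) If $Z_0\ne\{0\}$, then for each integer $j\ge1$ some $x\in Z_0$ satisfies $\langle x,\xi(j\Delta)\rangle\ne\langle e^{-j\Delta B}x,Y_0\rangle$.*

*Proof.* Put $V=S_0+Z$, so that $S+Z\subset\sum_{l=0}^kz^{l\Delta}V$.

*(G1).* The spectral measure of a torsion vector in $\mathcal H$ is concentrated on the zeros of a nonzero exponential sum, a countable set. Since $U_t\to0$ weakly, Wiener's lemma shows that this measure has no atoms. Hence the only torsion vector is zero. If $x\in Z$ equals $\sum_lz^{l\Delta}s_l$ with $s_l\in S_0$, Lemma 8 gives $x=s_0$.

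*(G2).* For $x\in\mathcal H$, define

$$
\mu(x)=\inf\{t\in\mathbb R:x\perp H_{-t}\},
$$

with $\inf\emptyset=\infty$. The value $-\infty$ occurs only at $x=0$. We have $\mu(z^tx)=\mu(x)+t$. Also, $\mu(x+x')\le\max\{\mu(x),\mu(x')\}$, with equality when the two values differ. Three facts follow.

- The set $\mathcal N=\{x:\mu(x)<\infty\}$ is a submodule.
- For nonzero $x\in\mathcal N$ and nonzero $a$, we have $\mu(ax)=\mu(x)+\deg a$.
- The function $\mu$ takes finitely many values on a finite-dimensional space.

For $x\in H$ and $t\ge0$, the relation $x\perp H_{-t}$ is equivalent to $T_tx=0$. Thus $\mu(\nu(j\Delta))=\ell-j\Delta$ for $1\le j\le q$.

Let $V_1$ be the subspace of vectors in $V$ that are torsion in $\mathcal H/\mathcal N$. Multiplying annihilators of a basis gives one nonzero $a$ with $aV_1\subset\mathcal N$. Let $F$ be the finite set of values of $\mu$ on the nonzero vectors of $aV_1$. Neither $a$ nor $F$ depends on $\Delta$ or $k$.

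Suppose that $x=\sum_jc_j\nu(j\Delta)$ belongs to $S+Z$, and that $i\ge1$ is the first index with $c_i\ne0$. Then $\mu(x)=\ell-i\Delta$. Write $x=\sum_{l=0}^kz^{l\Delta}v_l$ with $v_l\in V$. Outside a countable set of spacings, Lemma 8 applied in $\mathcal H/\mathcal N$ gives $v_l\in V_1$.

The nonzero terms of $ax=\sum_lz^{l\Delta}av_l$ then have values of $\mu$ in the respective sets $F+l\Delta$. Outside another countable set, these sets are disjoint. Therefore

$$
\ell-i\Delta+\deg a=f+l\Delta\qquad\text{for some }f\in F,\ l\ge0.
$$

Since $i+l\ge1$, this is possible for only countably many $\Delta$.

*(G3).* Exclude the countably many $\Delta$ for which two distinct eigenvalues of $\Delta B$ have the same exponential. Then $B$ is a polynomial in $e^{\Delta B}$. The span in (G3) is invariant under $e^{\Delta B}$, hence under every $e^{tB}$. It therefore contains every $\xi(t)$.

*(G4) and (G5).* The function $\bar\rho(t)$ is an exponential polynomial with exponents in the open left half-plane. Those of $\bar\rho(-t)$ lie in the open right half-plane. Unless $\bar\rho\equiv0$, their difference is a nonzero entire function and has countably many zeros.

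For (G5), fix a nonzero $x\in Z_0$. The function $\langle x,\xi(t)\rangle$ is not identically zero, because the $\xi(t)$ span $Z$. The same argument applies to $\langle x,\xi(t)\rangle-\langle e^{-tB}x,Y_0\rangle$. Exclude its positive zeros divided by positive integers. ∎

### C.3. Completion of the proof

**Sufficiency.** Under (a) and (b), for $m>r$, the vector $Y_{m\Delta}-\phi^{m-r}Y_{r\Delta}$ is orthogonal to $H$ and to $Y_\Delta,\ldots,Y_{r\Delta}$. This gives (7) and the last assertion of the theorem, at any spacing.

**Choice of $D$.** Consider the set of spacings at which controlling is valid for some $k$ and $r$. If it is countable, take it as $D$. Outside it, validity fails, and by sufficiency (a) and (b) cannot both hold. Otherwise it contains two incommensurable spacings, and we let $D$ be the exceptional set of Lemma 9.

**Necessity.** Fix $\Delta\notin D$, and suppose that controlling $r$ outcomes is valid and skipping them is not. Write $y_m,\xi_m,\nu_m$ for the values at $m\Delta$. For integer $n$, put

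$$
d_n=\rho(n\Delta)-\bar\rho(n\Delta).
$$

Then $d_n=0$ for $n>q$. If $d_{-1}=d_0=d_1=0$, then $\bar\rho(0)>0$ and, since $\rho$ is even, $\bar\rho(\Delta)=\bar\rho(-\Delta)$. This contradicts (G4). Hence

$$
n_*=\max\{n:d_n\ne0\}\quad\text{satisfies}\quad -1\le n_*\le q.
$$

*Step 1: at most $q-n_*$ outcomes need to be controlled.* Let $h\in H$. By validity, there are $s\in S$ and $w_1,\ldots,w_r$ such that $h-s-\sum_jw_jY_{j\Delta}$ is orthogonal to $S$ and to every $Y_{m\Delta}$, $m\ge1$. Thus, for $m\ge1$,

$$
\sum_jw_jd_{m-j}-\langle h-s,\nu_m\rangle
=\langle h-s,\xi_m\rangle-\sum_jw_j\langle e^{-j\Delta B}\xi_m,Y_0\rangle.
$$

The right side is a fixed linear functional of $\xi_m$, and the left side is zero for large $m$. By (G3), the functional is zero. Consequently

$$
\sum_jw_jd_{m-j}=0\qquad\text{for all }m>q.
$$

Let $j_*$ be the largest index with $w_{j_*}\ne0$, if there is one. At $m=j_*+n_*$ the sum equals $w_{j_*}d_{n_*}\ne0$. Therefore $j_*\le q-n_*$. Since $h$ was arbitrary, controlling $p=\min(r,q-n_*)$ outcomes is valid.

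*Step 2: $p=q+1$.* Apply $P$ to (7), with $p$ in place of $r$. For $m>p$,

$$
y_m-\sum_{j=1}^pb_{mj}y_j=s_m,\qquad\text{so}\qquad \nu_m-\sum_{j=1}^pb_{mj}\nu_j\in S+Z.
$$

If $p<q$, the choice $m=q$ contradicts (G2). Hence $p\ge q$, and (G2) gives $b_{mj}=0$ for $j\le q$. If $p=q$, then $y_m=s_m\in S$ for all $m>p$, so skipping $r$ outcomes would be valid. Therefore $p=q+1\le r$ and $n_*=-1$. In particular,

$$
\rho(n\Delta)=\bar\rho(n\Delta)\qquad\text{for all }n\ge0. \tag{8}
$$

*Step 3: $Z$ is one-dimensional.* Put $b_m=b_{mp}$. For $m>p$, (G1) gives

$$
s_m=\xi_m-b_m\xi_p\in Z_0.
$$

By (G3), these vectors together with $\xi_p$ span $Z$. Since skipping is invalid, $Z_0\ne Z$. Hence the $s_m$ span $Z_0$, which has codimension one in $Z$.

By (7), $Y_{m\Delta}-b_mY_{p\Delta}-s_m$ is orthogonal to $Y_{p\Delta}$. Using (8),

$$
\langle s_m,\xi_p\rangle=\langle s_m,Y_{p\Delta}\rangle
=\bar\rho((m-p)\Delta)-b_m\bar\rho(0)
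=\langle e^{-p\Delta B}s_m,Y_0\rangle.
$$

By linearity this identity holds throughout $Z_0$. Property (G5) forces $Z_0=\{0\}$, so $\dim Z=1$.

Thus $B=-\theta$ for some $\theta>0$. Put $\phi=e^{-\theta\Delta}$. Equation (8) gives (a). For $m>r\ge q+1$, we have $y_m-\phi y_{m-1}=\xi_m-\phi\xi_{m-1}=0$, which is (b). ∎

## Appendix D: Proof of Theorem 6

Brownian scaling makes $X$ stationary. Its covariance is continuous and is $O(e^{-t/2})$. The deterministic rescaling and time change preserve conditional independence, so we work with $O_s=(I_s,W'_s)$.

The triple $(I,W,W')$ is Markov. For $0<s<u$ and $h=u-s$, define

$$
\begin{aligned}
\omega_1&=I_u-I_s-\tfrac h2(W_s+W_u)=\int_s^u\Big(\frac{s+u}2-x\Big)\,dW_x,\\
\omega_2&=W_u-W_s-c(W'_u-W'_s),\\
\omega_3&=W'_u-W'_s.
\end{aligned}
$$

The integrand in $\omega_1$ integrates to zero. These variables are therefore independent of one another and of the past. Their variances are $h^3/12$, $(1-c^2)h$ and $h$. The transition density of the triple is proportional to $e^{-\mathcal Q/2}$, where

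$$
\mathcal Q=\frac{12\omega_1^2}{h^3}+\frac{\omega_2^2}{(1-c^2)h}+\frac{\omega_3^2}{h}.
$$

In particular, all finite-dimensional laws of the triple at distinct positive times are nonsingular.

The past of $I$ determines its left derivative $W_s$. The conditional mean of $I_v$, $v>s$, given that past and the past of $W'$, is $I_s+(v-s)W_s$. By nonsingularity, this is not a function of finitely many values of $O$. Skipping is therefore invalid.

The conditional density of $(W_s,W_u)$ given $(O_s,O_u)$ is proportional to the marginal density of the triple at $s$ times $e^{-\mathcal Q/2}$. Its only term coupling $W_s$ and $W_u$ comes from $\mathcal Q$, in which the coefficient of $W_sW_u$ is

$$
\frac6h-\frac2{(1-c^2)h}.
$$

Hence $W_s\perp\!\!\!\perp W_u\mid O_s,O_u$ if and only if $c^2=2/3$, whatever the values of $s$ and $u$.

Suppose $c^2=2/3$. Given the triples at $s$ and $u$, the path before $s$ and the path after $u$ are independent. Their conditional laws depend only on the triple at $s$ and the triple at $u$, respectively. Integrating out the conditionally independent variables $W_s,W_u$ shows that the two paths are independent given $(O_s,O_u)$. This proves the second-order Markov property and, by Proposition 2, validity at every schedule.

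The coefficient of $I_sW_u$ in $\mathcal Q$ is $12/h^2\ne0$. Thus $E[W_u\mid O_s,O_u]$ depends on $I_s$. So does $E[I_v\mid O_s,O_u]$ for every $v>u$, and no sampled sequence of length at least three is first-order Markov.

Finally, if $c^2\ne2/3$, then for $1<s<u<v$,

$$
\operatorname{Cov}(W_s,I_v\mid O_s,O_u)=(v-u)\operatorname{Cov}(W_s,W_u\mid O_s,O_u)\ne0.
$$

Since $W_s$ lies in the closed span of the $I_x$, $1\le x\le s$, Proposition 2 shows that validity fails on the schedule $\log s,\log u,\log v$. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer, New York.

Brown, L., Ernst, P., Shepp, L. and Wolpert, R. (2014). The general stationary Gaussian Markov process. arXiv:1401.0251.

Chambers, M. J. and Thornton, M. A. (2012). Discrete time representation of continuous time ARMA processes. *Econometric Theory* **28** 219–238.

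Chan, K. S. and Tong, H. (1987). A note on embedding a discrete parameter ARMA model in a continuous parameter ARMA model. *J. Time Ser. Anal.* **8** 277–281.

Doob, J. L. (1944). The elementary Gaussian processes. *Ann. Math. Statist.* **15** 229–282.

Hansen, L. P. and Singleton, K. J. (1996). Efficient estimation of linear asset-pricing models with moving average errors. *J. Bus. Econom. Statist.* **14** 53–68.

Hida, T. (1960). Canonical representations of Gaussian processes and their applications. *Mem. Coll. Sci. Univ. Kyoto Ser. A* **33** 109–155.

Joffe, M. M. and Robins, J. M. (2009). Working paper on controlling the future, as cited in Zhang, Joffe and Small (2011).

Joffe, M. M. and Wang, H. (2006). More realistic assumptions for controlling confounding in observational studies of time-varying exposures. Abstract, International Biometric Conference.

Lamperti, J. (1962). Semi-stable stochastic processes. *Trans. Amer. Math. Soc.* **104** 62–78.

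Lok, J. J. (2008). Statistical modeling of causal effects in continuous time. *Ann. Statist.* **36** 1464–1507.

Montel, P. (1937). Sur quelques extensions d'un théorème de Jacobi. *Prace Mat.-Fiz.* **44** 315–329.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Comm. Statist. Theory Methods* **23** 2379–2412.

Sims, C. A. (1971). Discrete approximations to continuous time distributed lags in econometrics. *Econometrica* **39** 545–563.

Sun, J. and Crawford, F. W. (2023). The role of discretization scales in causal inference with continuous-time treatment. arXiv:2306.08840.

Tchetgen Tchetgen, E. J., Ying, A., Cui, Y., Shi, X. and Miao, W. (2020). An introduction to proximal causal learning. arXiv:2009.10982.

Vansteelandt, S. and Joffe, M. (2014). Structural nested models and G-estimation: The partially realized promise. *Statist. Sci.* **29** 707–731.

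Zhang, M., Joffe, M. M. and Small, D. S. (2011). Causal inference for continuous-time processes when covariates are observed only at discrete times. *Ann. Statist.* **39** 131–173.
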